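# A short proof of asymptotic normality in envelope expectile regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen, Su, Yang and Ding showed that the two-step generalized method of moments (GMM) estimator in envelope expectile regression (EER) is asymptotically normal, and asymptotically at least as efficient as the ordinary expectile regression (ER) estimator. We give a short, self-contained proof. One exact identity for the sample moments yields consistency, the root-$n$ rate and the linear expansion. A Krylov matrix inverts the envelope parameterization explicitly, and Pythagoras' theorem completes the argument. We assume independent and identically distributed data, a correct model with known envelope dimension, an interior true parameter, and a finite, positive definite covariance matrix for the moment functions. At expectile levels other than $1/2$, the error must have no atom at zero. The compactness and density conditions of the original theorem are not needed.

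**Keywords and phrases:** Envelope model, expectile regression, generalized method of moments, Krylov subspace.

**Contents**

1. Introduction
2. Envelope expectile regression
3. Estimation
4. Theoretical results
5. Discussion

Supplementary material: Technical proofs

References

## 1. Introduction

Expectile regression, introduced in [10], fits a linear model under an asymmetric squared loss. Envelope models [4, 3] reduce estimation variance by linking the regression coefficients to a reducing subspace of a covariance matrix. Chen, Su, Yang and Ding [1] combined the two and estimated the resulting model by GMM [7]. Their main result, Theorem 2 of [1], is the limiting normal distribution of this estimator. Analogous results hold for the quantile loss [5] and the Huber loss [15].

Two features complicate the analysis: the expectile score has a kink, and the parameter is confined to a curved set. The proof in [1] first obtains consistency from a uniform law of large numbers, and stochastic equicontinuity from Lemma 2.17 of [12]. It then bounds a five-term remainder and derives the root-$n$ rate. It concludes with an argmax theorem [14] and Shapiro's theory of discrepancy functions for overparameterized models [13]. Discrepancy functions remain in use in recent work on envelopes [11].

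The shortest alternative we know is to quote a general theorem on nonsmooth GMM, such as Theorem 3.3 of [12] or Theorem 7.2 of [9]. On that route one must still prove consistency at both GMM stages, equicontinuity, convergence of the weight matrix, identifiability of the envelope coordinates and full rank of their Jacobian. The quoted theorem then supplies its own argument for the rate.

In this paper we prove the theorem from two elementary lemmas. The first says that the sample moments at a random point are $O_p(n^{-1/2})$ exactly when that point is root-$n$ consistent, and that they are then asymptotically linear. It applies directly to the ER estimator and to both GMM stages, so no separate consistency proof is required. The second recovers the envelope coordinates from the ER parameters by a rational formula, which settles identifiability and rank together. The proof uses no uniform limit theorem, empirical process bound, argmax theorem or result on overparameterization. Its only probabilistic tools are the law of large numbers, the central limit theorem, Slutsky's lemma, Markov's inequality and dominated convergence.

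The ingredients have precedents. The two-sided bound on the slope of the expectile score is standard [10, 6]. Controlling the remainder of an almost surely differentiable function through its expectation is the idea of Theorem 7.3 of [9]. The description of the envelope as a Krylov subspace comes from the partial least squares literature [8, 3]. Our last step, which compares the estimator with the minimizer of the linearized criterion, follows the proof of Theorem 3.3 of [12]. The contribution here is the reduction of the theorem to the two lemmas. Everything needed from these precedents is proved below.

Sections 2 and 3 recall the model and the estimator. Section 4 states the results and compares their conditions with those of [1], and Section 5 discusses their scope. Complete proofs follow in the supplementary material.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\dagger$ for the Moore–Penrose inverse, and vec and vech for vectorization and half-vectorization. Statements involving the inverse of a random matrix are understood on events whose probability tends to one.

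## 2. Envelope expectile regression

### 2.1. Expectile regression

Fix $\pi\in(0,1)$ and put $w(r)=|\pi-I(r<0)|$. Let $Y$ be a response and $X\in\mathbb R^p$ a predictor with mean $\nu_0$ and covariance matrix $\Sigma_0$. Write $Z=(X^T,Y)^T$ and $W=(1,X^T)^T$. The ER model states that the $\pi$th conditional expectile of $Y$ is $\mu_0+\beta_0^TX$, that is,

$$
\mathrm E[\varepsilon\, w(\varepsilon)\mid X]=0,\qquad \varepsilon=Y-\mu_0-\beta_0^TX. \tag{2.1}
$$

The parameter vector is $\theta=(\mu,\beta^T,\operatorname{vech}(\Sigma)^T,\nu^T)^T$, with true value $\theta_0$.

### 2.2. Envelope expectile regression

A subspace reduces the symmetric matrix $\Sigma_0$ if and only if it is invariant under $\Sigma_0$. The *envelope* is the smallest such subspace containing $\beta_0$. Denote its dimension by $u$.

As in [1, 2], order the predictors so that the first $u$ rows of a basis of the envelope form a nonsingular matrix. The envelope and its orthogonal complement then have bases

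$$
\Gamma=\begin{pmatrix}I_u\\ A\end{pmatrix},\qquad
\Gamma_\perp=\begin{pmatrix}-A^T\\ I_{p-u}\end{pmatrix},\qquad A\in\mathbb R^{(p-u)\times u}.
$$

Note that $\Gamma_\perp^T\Gamma=0$ for every $A$. The EER model is (2.1) with the parameterization

$$
\beta=\Gamma\eta,\qquad \Sigma=\Gamma\Omega\Gamma^T+\Gamma_\perp\Omega_\perp\Gamma_\perp^T. \tag{2.2}
$$

Empty blocks are omitted when $u=0$ or $u=p$. The EER parameter vector is

$$
\zeta=(\mu,\eta^T,\operatorname{vec}(A)^T,\operatorname{vech}(\Omega)^T,\operatorname{vech}(\Omega_\perp)^T,\nu^T)^T,
$$

and (2.2) defines a polynomial map $\theta=\psi(\zeta)$. Let $\zeta_0$ be the true value and $\Psi$ the Jacobian matrix of $\psi$ at $\zeta_0$.

## 3. Estimation

With $r=Y-\mu-\beta^TX$, define the moment function and its sample mean by

$$
s(Z;\theta)=\begin{pmatrix}W\,r\,w(r)\\ \operatorname{vech}\{\Sigma-(X-\nu)(X-\nu)^T\}\\ \nu-X\end{pmatrix},\qquad
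e_n(\theta)=\frac1n\sum_{i=1}^n s(Z_i;\theta).
$$

By (2.1), $\mathrm E\,s(Z;\theta_0)=0$. The ER estimator $\tilde\theta$ solves $e_n(\theta)=0$. It exists whenever $\sum_iW_iW_i^T$ is nonsingular, because the asymmetric least squares criterion is then strictly convex and coercive.

The EER estimator of [1] is computed over a parameter set $\mathcal Z$ as follows.

**Step 1:** Let $\hat\zeta^*$ minimize $\|e_n(\psi(\zeta))\|^2$ over $\mathcal Z$, and put $\hat\theta^*=\psi(\hat\zeta^*)$.

**Step 2:** Set $\hat\Delta=\{n^{-1}\sum_{i}s(Z_i;\hat\theta^*)s(Z_i;\hat\theta^*)^T\}^{-1}$.

**Step 3:** Let $\hat\zeta$ minimize $Q_n(\zeta)=e_n(\psi(\zeta))^T\hat\Delta\,e_n(\psi(\zeta))$ over $\mathcal Z$, and put $\hat\theta=\psi(\hat\zeta)$.

The results below hold for any measurable choice of minimizers. These exist if $\mathcal Z$ is compact, since both criteria are continuous.

## 4. Theoretical results

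We use the following conditions.

**(A1)** The $Z_i$ are independent copies of $Z$, model (2.1) holds, and $G=\mathrm E[s(Z;\theta_0)s(Z;\theta_0)^T]$ is finite and positive definite.

**(A2)** Either $\pi=1/2$ or $\mathrm P(\varepsilon=0)=0$.

**(A3)** The EER model holds, $u$ is the dimension of the envelope, and $\zeta_0$ is an interior point of $\mathcal Z$.

The second and third diagonal blocks of $G$ show that (A1) implies $\mathrm E\|W\|^4<\infty$ and $\Sigma_0>0$. Hence $\mathrm E[WW^T]>0$. Define

$$
H=\mathrm E[w(\varepsilon)WW^T],\qquad C=\operatorname{diag}(-H,\,I_{p(p+1)/2},\,I_p),\qquad \Upsilon=C^{-1}GC^{-1}.
$$

The matrix $C$ is symmetric and nonsingular. It is the Jacobian of $\mathrm E\,s(Z;\theta)$ at $\theta_0$, in the explicit form given in Theorem 1 of [1]. By the central limit theorem,

$$
t_n:=-C^{-1}\sqrt n\,e_n(\theta_0)\xrightarrow{d}\mathcal N(0,\Upsilon). \tag{4.1}
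$$

**Remark 1.** These conditions cover Theorem 2 of [1]. Condition (A1) is contained in the model and conditions (C1) and (C4) of that paper. Condition (A2) follows from the differentiability of $\mathrm E\,s(Z;\theta)$ required in (C4). Indeed, by dominated convergence, the right and left derivatives of $x\mapsto\mathrm E[(\varepsilon-x)w(\varepsilon-x)]$ at zero differ by $(2\pi-1)\mathrm P(\varepsilon=0)$.

In (A3), $u$ has the same meaning as in [1]. Interiority is stated there for $\theta_0$ and left implicit for $\zeta_0$. It cannot be omitted, as the compact set $\mathcal Z=\{\zeta_0\}$ shows. A further restriction $\psi(\zeta)\in\Theta$, with $\theta_0$ interior to $\Theta$, can be absorbed into $\mathcal Z$. We do not use compactness, the density conditions in (C1) and (C2), or any derivative of $\mathrm E[ss^T]$.

We first treat the ER estimator.

**Theorem 1.** *Under (A1) and (A2),*

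$$
\sqrt n(\tilde\theta-\theta_0)=t_n+o_p(1)\xrightarrow{d}\mathcal N(0,\,C^{-1}GC^{-1}).
$$

For the EER estimator, put

$$
V=\Psi(\Psi^TCG^{-1}C\Psi)^\dagger\Psi^T,\qquad P=V\Upsilon^{-1}.
$$

Since $\Upsilon^{-1}=CG^{-1}C$, the matrix $P$ is the orthogonal projection onto $\operatorname{span}(\Psi)$ for the norm $|x|=(x^T\Upsilon^{-1}x)^{1/2}$. Moreover, $P\Upsilon=P\Upsilon P^T=V$.

**Theorem 2.** *Under (A1)–(A3),*

$$
\sqrt n(\hat\theta-\theta_0)=Pt_n+o_p(1)\xrightarrow{d}\mathcal N\big(0,\ \Psi(\Psi^TCG^{-1}C\Psi)^\dagger\Psi^T\big).
$$

To first order, the EER estimation error is thus a projection of the ER estimation error. This gives the efficiency comparison.

**Corollary 1.** *Under (A1)–(A3), the asymptotic covariance matrices of $\hat\theta$ and $\tilde\theta$ satisfy $V\le\Upsilon$.*

## 5. Discussion

The probabilistic part of the proof, Lemma 1 below, relies on the expectile score being continuous with slope between two positive constants. It does not transfer as it stands to the quantile score, which jumps, or to the Huber score, whose slope vanishes in the tails. The algebraic part, Lemma 2, does not involve the loss.

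The theorems concern global minimizers and a known envelope dimension. Lemma 2 can fail if $u$ is overspecified. For example, let $p=2$ and $\beta_0=0$, and let $\Sigma_0$ have eigenvectors $(1,1)^T$ and $(1,-1)^T$. The envelope has dimension zero, and in a model fitted with $u=1$ both $A=1$ and $A=-1$ represent $\theta_0$. We make no claim about the limiting distribution in that case.

## Supplementary material: Technical proofs

### S.1. Proof of Theorem 1

**Lemma 1.** *Assume (A1) and (A2), and let $\theta_n$ be any sequence of random parameter vectors. If one of $\theta_n-\theta_0$ and $e_n(\theta_n)$ is $O_p(n^{-1/2})$, then so is the other, and*

$$
\sqrt n\,e_n(\theta_n)=C\{\sqrt n(\theta_n-\theta_0)-t_n\}+o_p(1).
$$

*Proof.* Split $\theta_n-\theta_0$ into blocks $a\in\mathbb R^{p+1}$, $\operatorname{vech}(D)$ and $m\in\mathbb R^p$, and put $b=\bar X-\nu_0=O_p(n^{-1/2})$. The function $r\mapsto rw(r)$ is continuous and piecewise linear with slope $w(r)$. We therefore have the exact identity

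$$
e_n(\theta_n)-e_n(\theta_0)=\begin{pmatrix}-H_na\\ \operatorname{vech}(D+mb^T+bm^T-mm^T)\\ m\end{pmatrix}, \tag{S.1}
$$

where

$$
H_n=\frac1n\sum_{i=1}^n w_iW_iW_i^T,\qquad w_i=\int_0^1w(\varepsilon_i-vW_i^Ta)\,dv.
$$

Whatever the value of $a$, we have $w_i\ge\min(\pi,1-\pi)$. Since $n^{-1}\sum_iW_iW_i^T\xrightarrow{p}\mathrm E[WW^T]>0$, it follows that $H_n^{-1}=O_p(1)$.

If $e_n(\theta_n)=O_p(n^{-1/2})$, then by (4.1) the left side of (S.1) is $O_p(n^{-1/2})$. The first, third and second blocks show in turn that $a$, $m$ and $D$ are $O_p(n^{-1/2})$. So under either hypothesis, $\theta_n-\theta_0=O_p(n^{-1/2})$.

The three products in the second block of (S.1) are now $O_p(n^{-1})$, and it remains to show that $H_n\xrightarrow{p}H$. We have $w_i=w(\varepsilon_i)$ unless $|\varepsilon_i|\le\|W_i\|\|a\|$, and always $|w_i-w(\varepsilon_i)|\le|1-2\pi|$. On the event $\|a\|\le n^{-1/4}$, whose probability tends to one,

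$$
\Big\|H_n-\frac1n\sum_{i=1}^nw(\varepsilon_i)W_iW_i^T\Big\|
\le\frac{|1-2\pi|}{n}\sum_{i=1}^n\|W_i\|^2\,I\big(|\varepsilon_i|\le n^{-1/4}\|W_i\|\big).
$$

By dominated convergence and (A2), the expectation of the right side tends to $|1-2\pi|\,\mathrm E[\|W\|^2I(\varepsilon=0)]=0$. Markov's inequality and the law of large numbers give $H_n\xrightarrow{p}H$.

Thus (S.1) equals $C(\theta_n-\theta_0)+o_p(n^{-1/2})$. This is the stated expansion, and it also shows that $e_n(\theta_n)=O_p(n^{-1/2})$. $\square$

Theorem 1 is Lemma 1 with $\theta_n=\tilde\theta$, since $e_n(\tilde\theta)=0$ with probability tending to one. $\square$

### S.2. Proof of Theorem 2

**Lemma 2.** *Under (A3), there is a smooth map $\chi$ on an open neighborhood $U$ of $\theta_0$ such that $\chi(\psi(\zeta))=\zeta$ whenever $\psi(\zeta)\in U$.*

*Proof.* If $u=0$, then $\Omega_\perp=\Sigma$ and the claim is immediate. Otherwise consider the Krylov matrix

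$$
K(\theta)=(\beta,\Sigma\beta,\dots,\Sigma^{u-1}\beta)=\begin{pmatrix}K_1(\theta)\\K_2(\theta)\end{pmatrix},\qquad K_1(\theta)\in\mathbb R^{u\times u}.
$$

The vectors $\Sigma_0^j\beta_0$, $j\ge0$, span the smallest $\Sigma_0$-invariant subspace containing $\beta_0$, which is the envelope. Once one of them lies in the span of its predecessors, so do all later ones. Hence the first $u$ are independent, and $K(\theta_0)$ has rank $u$.

If $\theta=\psi(\zeta)$, then $\beta=\Gamma\eta$ and $\Sigma\Gamma=\Gamma\Omega\Gamma^T\Gamma$, so the columns of $K(\theta)$ lie in $\operatorname{span}(\Gamma)$. As the top block of $\Gamma$ is $I_u$, this means that $K(\theta)=\Gamma K_1(\theta)$. In particular, $K_1(\theta_0)$ is nonsingular.

Let $U=\{\theta:\det K_1(\theta)\ne0\}$. For $\theta=\psi(\zeta)\in U$, we recover $A$, and hence $\Gamma$ and $\Gamma_\perp$, and then the other coordinates:

$$
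A=K_2(\theta)K_1(\theta)^{-1},\qquad \eta=\Gamma^\dagger\beta,\qquad
\Omega=\Gamma^\dagger\Sigma(\Gamma^\dagger)^T,\qquad
\Omega_\perp=\Gamma_\perp^\dagger\Sigma(\Gamma_\perp^\dagger)^T.
$$

Here $\Gamma^\dagger=(\Gamma^T\Gamma)^{-1}\Gamma^T$ and $\Gamma_\perp^\dagger=(\Gamma_\perp^T\Gamma_\perp)^{-1}\Gamma_\perp^T$ are smooth in $A$. Together with $\mu$ and $\nu$, these formulas define $\chi$ on $U$. $\square$

We now prove Theorem 2.

*The weight matrix.* Since $\|e_n(\hat\theta^*)\|\le\|e_n(\theta_0)\|$, Lemma 1 gives $\hat\theta^*\xrightarrow{p}\theta_0$. Identity (S.1), applied to a single observation, shows that for some constant $c$,

$$
\|s(Z;\theta)-s(Z;\theta_0)\|\le c\|W\|^2\|\theta-\theta_0\|\qquad\text{when }\|\theta-\theta_0\|\le1.
$$

As $\mathrm E\|W\|^4<\infty$, we get $n^{-1}\sum_i\|s(Z_i;\hat\theta^*)-s(Z_i;\theta_0)\|^2\xrightarrow{p}0$. The Cauchy–Schwarz inequality and the law of large numbers then give $\hat\Delta\xrightarrow{p}G^{-1}$.

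*The rate.* Now $Q_n(\hat\zeta)\le Q_n(\zeta_0)=O_p(n^{-1})$, so $e_n(\hat\theta)=O_p(n^{-1/2})$. By Lemma 1, $\hat\theta-\theta_0=O_p(n^{-1/2})$. By Lemma 2, with probability tending to one,

$$
\hat h:=\sqrt n(\hat\zeta-\zeta_0)=\sqrt n\{\chi(\hat\theta)-\chi(\theta_0)\},
$$

and hence $\hat h=O_p(1)$.

*The projection.* For any random $h=O_p(1)$, differentiability of $\psi$ gives

$$
\sqrt n\{\psi(\zeta_0+h/\sqrt n)-\theta_0\}=\Psi h+o_p(1).
$$

By Lemma 1 and $C\hat\Delta C\xrightarrow{p}\Upsilon^{-1}$,

$$
nQ_n(\zeta_0+h/\sqrt n)=|\Psi h-t_n|^2+o_p(1). \tag{S.2}
$$

Take $\bar h=\Psi^\dagger Pt_n$, so that $\Psi\bar h=Pt_n$ and $\bar h=O_p(1)$. Since $\zeta_0$ is interior, $\zeta_0+\bar h/\sqrt n\in\mathcal Z$ with probability tending to one. Pythagoras' theorem, (S.2) at $\hat h$ and $\bar h$, and the minimality of $\hat\zeta$ give

$$
\begin{aligned}
|\Psi\hat h-Pt_n|^2&=|\Psi\hat h-t_n|^2-|\Psi\bar h-t_n|^2\\
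&=n\{Q_n(\hat\zeta)-Q_n(\zeta_0+\bar h/\sqrt n)\}+o_p(1)\ \le\ o_p(1).
\end{aligned}
$$

Therefore

$$
\sqrt n(\hat\theta-\theta_0)=\Psi\hat h+o_p(1)=Pt_n+o_p(1).
$$

By (4.1), the limit is normal with mean zero and covariance matrix $P\Upsilon P^T=V$. $\square$

### S.3. Proof of Corollary 1

Since $P\Upsilon=P\Upsilon P^T=V$ and $V$ is symmetric,

$$
\Upsilon-V=(I-P)\Upsilon(I-P)^T\ge0.\qquad\square
$$

## References

[1] Chen, T., Su, Z., Yang, Y. and Ding, S. (2020). Efficient estimation in expectile regression using envelope models. *Electronic Journal of Statistics* **14**, 143–173, and supplementary material.

[2] Cook, R. D., Forzani, L. and Su, Z. (2016). A note on fast envelope estimation. *Journal of Multivariate Analysis* **150**, 42–54.

[3] Cook, R. D., Helland, I. S. and Su, Z. (2013). Envelopes and partial least squares regression. *Journal of the Royal Statistical Society: Series B* **75**, 851–877.

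[4] Cook, R. D., Li, B. and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression. *Statistica Sinica* **20**, 927–960.

[5] Ding, S., Su, Z., Zhu, G. and Wang, L. (2021). Envelope quantile regression. *Statistica Sinica* **31**, 79–106.

[6] Gu, Y. and Zou, H. (2016). High-dimensional generalizations of asymmetric least squares regression and their applications. *The Annals of Statistics* **44**, 2661–2694.

[7] Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. *Econometrica* **50**, 1029–1054.

[8] Helland, I. S. (1990). Partial least squares regression and statistical models. *Scandinavian Journal of Statistics* **17**, 97–114.

[9] Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. *Handbook of Econometrics* **4**, 2111–2245.

[10] Newey, W. K. and Powell, J. L. (1987). Asymmetric least squares estimation and testing. *Econometrica* **55**, 819–847.

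[11] Osumi, S., Okazaki, A. and Kawano, S. (2026). Groupwise predictor envelope models for multivariate linear regression. arXiv:2608.24371.

[12] Pakes, A. and Pollard, D. (1989). Simulation and the asymptotics of optimization estimators. *Econometrica* **57**, 1027–1057.

[13] Shapiro, A. (1986). Asymptotic theory of overparameterized structural models. *Journal of the American Statistical Association* **81**, 142–149.

[14] van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

[15] Zhou, L., Cook, R. D. and Zou, H. (2020). Enveloped Huber regression. arXiv:2011.00119.
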